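# An elementary proof of the limit theorem for inverse probability weighting with Bayesian Network propensity scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the limit theorem of Vicard et al. for the Horvitz–Thompson and Hájek estimators when the propensity score is fitted by a discrete Bayesian Network. The fitted treatment odds are an alternating product of empirical odds. Multiplying out this product gives both limit laws, with explicit influence functions, from Chebyshev's inequality and the Central Limit Theorem. The original theorem also asserts that the two limit laws coincide. That assertion is false for some networks. We prove it whenever the parent sets around the treatment are nested, and we give a counterexample for every other graph.

## 1 Introduction

Treatment effects in observational studies are often estimated by weighting each subject with the inverse of an estimated propensity score (PS). For discrete covariates, Vicard et al. [1] obtain the PS from a Bayesian Network (BN). Their main result, Proposition 3, states that the resulting Horvitz–Thompson (HT) and Hájek (H) estimators have a common Normal limit. Throughout, we refer to the arXiv text of [1].

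Three approaches to results of this kind are available: (i) $U$-statistics; (ii) estimating equations or the general delta method; and (iii) exact identities. The proof in [1] follows (i). It expands the maximum likelihood estimator in terms of scores, builds and symmetrizes a kernel of degree two, and applies the projection theorem for $U$-statistics. Approach (ii), for which see [2, 3], yields normality readily. However, it leaves a gradient or an inverse information matrix to be worked out before the two estimators can be compared. Approach (iii) rewrites the weighted estimator as a stratified mean (see [4, Proposition 1]). It is the most elementary, but it requires the PS to be an empirical proportion within strata, which a BN estimate need not be.

Here an argument at the level of (iii) is given for every network. The PS fitted by a BN is determined by a product of empirical odds, and each factor contributes one explicit term to the estimator. No likelihood asymptotics, information matrices or $U$-statistics are needed, and no result of [1] is used.

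Several ingredients are borrowed. The product form of the odds is standard for BN classifiers [5, 6]. The treatment of each factor is the classical linearization of a ratio estimator [7], and the resulting terms have the augmented weighting form of [8]. That HT and H estimators may have different variances under a logistic PS is known [2], [9, Appendix H]. Inclusions between parent sets are used in [10] to simplify influence functions in a different graphical problem.

The paper has two objectives:

1. to prove the limit theorem for both estimators, and for every graph, by one direct calculation;
2. to determine exactly the graphs for which the two limits must coincide, thereby correcting the statement in [1].

Section 2 fixes the setting. Section 3 states the limit theorem and derives the test for treatment effect. Section 4 deals with the graphs for which the common limit fails, and Section 5 concludes. Proofs are in the Appendix.

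## 2 Basic theory

### 2.1 Notation and basic concepts

Let $T\in\{0,1\}$ be the treatment, $X=(X_1,\dots,X_L)$ the covariates, $Y_{(0)},Y_{(1)}$ the potential outcomes, and $Y=Y_{(T)}$ the observed outcome. The data are $n$ i.i.d. copies $(Y_i,T_i,X_i)$ of $(Y,T,X)$. For $k=0,1$, put
$$
\theta_k=P(Y_{(k)}=1),\qquad p_k(x)=P(T=k\mid X=x).
$$
The assumptions of [1] are the following.

- **A1.** *Discreteness.* The support $\mathcal X$ of $X$ is finite, and $Y_{(0)},Y_{(1)}\in\{0,1\}$.
- **A2.** *Unconfoundedness.* Given $X$, the treatment is independent of $(Y_{(0)},Y_{(1)})$.
- **A3.** *Common support.* $0<p_1(x)<1$ for all $x\in\mathcal X$.

The set $\mathcal X$ need not be a Cartesian product. With probability tending to one, every cell of $\{0,1\}\times\mathcal X$ occurs in the sample. We work on this event; elsewhere the estimators may be defined arbitrarily.

Sample means are denoted by $\mathbb P_n$. For any bounded random variable $f$, Chebyshev's inequality gives
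$$
\mathbb P_n[f]=E[f]+O_p(n^{-1/2}). \tag{1}
$$

### 2.2 Bayesian Networks: basic aspects

Write $X_0=T$, and let $G$ be a directed acyclic graph (DAG) on $\{0,\dots,L\}$, with parent sets $pa(l)$. The law of $(T,X)$ *factorizes* according to $G$ if $p(x_0,x)=\prod_l p(x_l\mid x_{pa(l)})$. With $n(\cdot)$ denoting sample counts, the fitted law and PS are
$$
\widehat p(x_0,x)=\prod_{l=0}^L\frac{n(x_l,x_{pa(l)})}{n(x_{pa(l)})},
\qquad
\widehat p_k(x)=\frac{\widehat p(k,x)}{\widehat p(0,x)+\widehat p(1,x)}. \tag{2}
$$

Order the nodes so that parents precede children, and let $c_1,\dots,c_m$ be the children of node $0$ in this order ($m=0$ is allowed). Define the sets of covariates
$$
A_0=pa(0),\qquad A_{2i-1}=pa(c_i)\setminus\{0\},\qquad A_{2i}=A_{2i-1}\cup\{c_i\},\qquad i=1,\dots,m.
$$
We call $G$ **nested** if $A_0\subseteq A_1\subseteq\dots\subseteq A_{2m}$. Every DAG in which the treatment has no children is nested. So is every complete DAG, which corresponds to the saturated model. The fork $X_1\leftarrow T\to X_2$ is not nested.

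## 3 Theoretical results

### 3.1 Estimation of propensity scores as products of odds

Fix $k\in\{0,1\}$ and write $I=I_{(T=k)}$ for the indicator of $T=k$. For $A\subseteq\{1,\dots,L\}$, define the odds and the weight based on the covariates $X_A$ alone:
$$
\rho_A(x)=\frac{P(T\ne k,\,X_A=x_A)}{P(T=k,\,X_A=x_A)},
\qquad
w_A=I\,\{1+\rho_A(X)\}=\frac{I}{P(T=k\mid X_A)}.
$$
Let $\widehat\rho_A$ be the same ratio with counts in place of probabilities. The dependence on $k$ is suppressed, and the subscript $A$ is dropped when $A=\{1,\dots,L\}$. From the definition and A2,
$$
E[w_A\mid X_A]=1,\qquad E[Yw]=E[Y_{(k)}w]=\theta_k. \tag{3}
$$

**Proposition 1.** *Under A1 and A3, on $\mathcal X$,*
$$
\frac1{\widehat p_k}=1+\prod_{j=0}^{2m}\widehat\rho_{A_j}^{\,(-1)^j}. \tag{4}
$$
*If the law of $(T,X)$ factorizes according to $G$, then also*
$$
\rho=\prod_{j=0}^{2m}\rho_{A_j}^{(-1)^j}. \tag{5}
$$

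Identity (5) is all that we need from the BN model.

- **A4.** *Correct specification.* Identity (5) holds on $\mathcal X$.

By (1) and (4), A4 is equivalent to the consistency of $\widehat p_k$. It therefore adds nothing to the framework of [1], where consistency is part of Proposition 1 and is used throughout the proof of the main result. Some such condition is indispensable: for a graph with no arcs, weighting returns the unadjusted group means.

### 3.2 Estimation of potential outcomes probabilities

The two estimators of $\theta_k$ are
$$
\widehat\theta_k^{HT}=\mathbb P_n\!\left[\frac{YI}{\widehat p_k(X)}\right],
\qquad
\widehat\theta_k^{H}=\frac{\widehat\theta_k^{HT}}{N_k},
\qquad\text{where}\quad
N_k=\mathbb P_n\!\left[\frac{I}{\widehat p_k(X)}\right].
$$
Bold symbols denote vectors with components $k=0,1$. Proposition 3 of [1] amounts to the following assertion.

> **(S)** There is one centred function $\boldsymbol h^*$ of $(Y,T,X)$ such that $\sqrt n(\widehat{\boldsymbol\theta}^{HT}-\boldsymbol\theta)$ and $\sqrt n(\widehat{\boldsymbol\theta}^{H}-\boldsymbol\theta)$ both have the limit law of $\sqrt n\,\mathbb P_n[\boldsymbol h^*]$. If the components of $\boldsymbol h^*$ have positive variance, this law is $N_2(\boldsymbol 0,E[\boldsymbol h^*\boldsymbol h^{*\top}])$.

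Let $\mu_A(x)=E[Y_{(k)}\mid T\ne k,\,X_A=x_A]$, and define
$$
h_k^{HT}=Yw-\theta_k-\sum_{j=0}^{2m}(-1)^j\mu_{A_j}(X)\,(w_{A_j}-1), \tag{6}
$$
$$
r_k=w-\sum_{j=0}^{2m}(-1)^jw_{A_j},
\qquad
h_k^{H}=h_k^{HT}-\theta_k r_k. \tag{7}
$$
These are bounded functions of $(Y,T,X)$. They are centred, by (3) and $\sum_{j=0}^{2m}(-1)^j=1$.

**Proposition 2.** *Let $G$ be any DAG, and assume A1–A4. As $n\to\infty$:*

1. $\sqrt n(\widehat{\boldsymbol\theta}^{HT}-\boldsymbol\theta)=\sqrt n\,\mathbb P_n[\boldsymbol h^{HT}]+O_p(n^{-1/2})$.
2. $\sqrt n(\widehat{\boldsymbol\theta}^{H}-\boldsymbol\theta)=\sqrt n\,\mathbb P_n[\boldsymbol h^{H}]+O_p(n^{-1/2})$.
3. *The limit laws are $N_2(\boldsymbol 0,\boldsymbol\Sigma^{HT})$ and $N_2(\boldsymbol 0,\boldsymbol\Sigma^{H})$, where $\boldsymbol\Sigma^{HT}$ and $\boldsymbol\Sigma^{H}$ are the (possibly singular) covariance matrices of $\boldsymbol h^{HT}$ and $\boldsymbol h^{H}$.*
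4. *If $G$ is nested, then $\boldsymbol h^{H}=\boldsymbol h^{HT}$, so that (S) holds.*

Proposition 2 contains every true instance of (S) under A1–A4, whether or not $G$ is nested. Indeed, by statement 3, (S) requires $\boldsymbol\Sigma^H=\boldsymbol\Sigma^{HT}$. When this equality holds, statements 1–3 give (S) with $\boldsymbol h^*=\boldsymbol h^{HT}$.

The result extends to consistent structure learning, the case contemplated in [1]. Suppose that the selected DAG is Markov equivalent to $G$ with probability tending to one. By [11], any two Markov equivalent DAGs are linked by successive reversals of arcs $a\to b$ such that $pa(b)=pa(a)\cup\{a\}$. Such a reversal leaves (2) unchanged, because the factors of $a$ and $b$ have product $n(x_a,x_b,x_{pa(a)})/n(x_{pa(a)})$ in either orientation. Hence the estimators equal those based on $G$ with probability tending to one, and Proposition 2 applies. No claim is made for selection rules whose choice of model remains random in the limit.

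### 3.3 Testing for treatment effect

Let $\Delta=\theta_1-\theta_0$ and $D_n=\widehat\theta_1^H-\widehat\theta_0^H$. For every DAG, Proposition 2 gives
$$
\sqrt n(D_n-\Delta)\xrightarrow{d}N(0,\sigma^2),\qquad \sigma^2=E[(h_1^H-h_0^H)^2].
$$

Put $\theta_k(x)=P(Y=1\mid T=k,X=x)$. By A2,
$$
\theta_k=E[\theta_k(X)],\qquad \mu_A(x)=E[\theta_k(X)\mid T\neq k,\,X_A=x_A].
$$
Thus $\sigma^2$ is a rational function of the cell probabilities of $(Y,T,X)$, with nonzero denominators. Substituting the cell frequencies gives a consistent estimator $\widehat\sigma_n^2$. If $\sigma>0$, the test that rejects $\Delta=0$ when $\sqrt n|D_n|>z_{\alpha/2}\widehat\sigma_n$ has asymptotic level $\alpha$, where $z_{\alpha/2}$ is the upper $\alpha/2$ Standard Normal quantile.

For $m=0$ and $A_0=\{1,\dots,L\}$, formula (6) reduces to the efficient influence function of [12], on which the plug-in variance estimator of [1] is based. For other graphs, (6) and (7) can differ from it.

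## 4 Estimation of treatment effects when the network is not nested

The condition in statement 4 of Proposition 2 cannot be weakened.

**Proposition 3.** *Suppose that $G$ is not nested. Then there is a law satisfying A1–A4, with binary covariates and with $(T,X)$ factorizing according to $G$, such that*
$$
\operatorname{Var}(h_k^{HT})>\operatorname{Var}(h_k^{H})>0,\qquad k=0,1.
$$
*Consequently, (S) holds for all laws satisfying A1–A4 if and only if $G$ is nested.*

In [1], the Hájek case is referred back to the argument for consistency. That argument gives $N_k\to1$ in probability. It does not control $\sqrt n(N_k-1)$, whose limiting variance is $E[r_k^2]$ by (11) below.

**Example.** Take the fork $X_1\leftarrow T\to X_2$, with $T$ a fair coin. Given $T$, let the binary variables $X_1,X_2$ be independent, each equal to $T$ with probability $2/3$. Let the potential outcomes be fair coins independent of $(T,X)$.

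Put $U_l=-1/2$ if $X_l=T$, and $U_l=1$ otherwise. Then $T,U_1,U_2$ are independent, with $E[U_l]=0$ and $E[U_l^2]=1/2$. On $\{T=k\}$ we have $\rho_\emptyset=1$, $\rho_{\{l\}}=1+U_l$ and $\rho=(1+U_1)(1+U_2)$. Hence
$$
w=I(2+U_1+U_2+U_1U_2),\qquad r_k=IU_1U_2,
$$
so that $E[w^2]=21/8$ and $E[r_k^2]=1/8$. By (12) below,
$$
\operatorname{Var}(h_k^H)=\frac{21}{32},\qquad \operatorname{Var}(h_k^{HT})=\frac{22}{32}.
$$
The only conditional independence among $T,X_1,X_2$ is the one displayed by the fork. Consistent structure learning therefore does not remove the discrepancy.

## 5 Conclusions

The results can be summarized in three points.

1. The limit theory for weighting with a BN propensity score follows from multiplying out a product of empirical odds.
2. For every correctly specified network, both estimators are asymptotically Normal, with influence functions given by (6) and (7).
3. The common limit asserted in [1] is guaranteed exactly for nested graphs. For other graphs, each estimator needs its own variance.

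## Appendix

**Proof of Proposition 1.** By (2), $1/\widehat p_k(x)-1=\widehat p(1-k,x)/\widehat p(k,x)$. All factors not involving the treatment cancel in this ratio. Node $0$ leaves $\widehat\rho_{A_0}$, and the child $c_i$ leaves $\widehat\rho_{A_{2i}}/\widehat\rho_{A_{2i-1}}$. This proves (4). The same cancellation, with probabilities in place of counts, proves (5). ∎

**Lemma 1.** *Assume A1–A4. Let $R$ be either $Y_{(k)}$ or the constant $1$, and put $\nu_A(x)=E[R\mid T\ne k,\,X_A=x_A]$. Then*
$$
\mathbb P_n\!\left[\frac{RI}{\widehat p_k(X)}\right]
=\mathbb P_n\Big[Rw-\sum_{j=0}^{2m}(-1)^j\nu_{A_j}(X)\,(w_{A_j}-1)\Big]+O_p(n^{-1}).
$$

*Proof.* For a set $A$ and $x\in\mathcal X$, write $J=I_{(X_A=x_A)}$ and $q=P(T\ne k,\,X_A=x_A)>0$. Since $1-w_A=(1-I)-I\rho_A$, the relative error of the empirical odds is exactly
$$
e_A(x):=\frac{\widehat\rho_A(x)}{\rho_A(x)}-1=\frac{\mathbb P_n[J(1-w_A)]}{\mathbb P_n[JI\rho_A]}. \tag{8}
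$$
The numerator has mean $0$ by (3), and the denominator has mean $q$. Hence $e_A(x)=O_p(n^{-1/2})$ by (1).

Now substitute $\widehat\rho_A=\rho_A(1+e_A)$ in (4), use (5) and $(1+e)^{-1}=1-e+O(e^2)$, and multiply out. Uniformly on the finite set $\mathcal X$,
$$
\frac1{\widehat p_k}=1+\rho+\rho\sum_{j=0}^{2m}(-1)^je_{A_j}+O_p(n^{-1}). \tag{9}
$$

Multiply (9) by $RI$ and take the sample mean. The term $1+\rho$ gives $\mathbb P_n[Rw]$. For each remaining term, grouping subjects by the value of $X_A$ and using (8) gives
$$
\mathbb P_n[RI\rho\,e_A]=\sum_{x_A}\frac{\mathbb P_n[JRI\rho]}{\mathbb P_n[JI\rho_A]}\;\mathbb P_n[J(1-w_A)]. \tag{10}
$$
By A2, the variables $I\rho(X)$ and $1-I$ have the same conditional mean given $(X,R)$. Therefore $E[JRI\rho]=E[JR(1-I)]=q\,\nu_A(x)$, and by (1) the fraction in (10) is $\nu_A(x)+O_p(n^{-1/2})$. The factor multiplying it is $O_p(n^{-1/2})$. So (10) equals $\mathbb P_n[\nu_A(X)(1-w_A)]+O_p(n^{-1})$, as required. ∎

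**Proof of Proposition 2.** Since $YI=Y_{(k)}I$, statement 1 is Lemma 1 with $R=Y_{(k)}$. With $R=1$, the lemma reads
$$
N_k=1+\mathbb P_n[r_k]+O_p(n^{-1}). \tag{11}
$$
Both $\mathbb P_n[r_k]$ and $\mathbb P_n[h_k^{HT}]$ are $O_p(n^{-1/2})$ by (1). Hence
$$
\widehat\theta_k^H-\theta_k=\frac{(\widehat\theta_k^{HT}-\theta_k)-\theta_k(N_k-1)}{N_k}
=\mathbb P_n[h_k^{HT}-\theta_kr_k]+O_p(n^{-1}),
$$
which is statement 2. Statement 3 follows from the Central Limit Theorem for bounded i.i.d. vectors.

For statement 4, put $A_{2m+1}=\{1,\dots,L\}$, so that the left side of (5) is $\rho_{A_{2m+1}}$. If $G$ is nested, the right side of (5) depends only on $x_{A_{2m}}$. Thus $P(T=k\mid X_{A_{2m+1}})$ is a function of $X_{A_{2m}}$, and iterated conditioning gives $\rho_{A_{2m+1}}=\rho_{A_{2m}}$. If $m\geq1$, cancelling these two factors leaves the same identity with $m-1$ in place of $m$. By induction, $\rho_{A_{2i+1}}=\rho_{A_{2i}}$ for $i=0,\dots,m$, and so
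$$
r_k=\sum_{i=0}^m(w_{A_{2i+1}}-w_{A_{2i}})=0. \qquad ∎
$$

**Proof of Proposition 3.** Let the potential outcomes be fair coins independent of $(T,X)$. Then $\theta_k=\mu_A=1/2$, and (6), (7) become
$$
h_k^H=(Y-\tfrac12)\,w,\qquad h_k^{HT}=h_k^H+\tfrac12r_k.
$$
Since $E[Y-\frac12\mid T,X]=0$ and $w$, $r_k$ are functions of $(T,X)$,
$$
\operatorname{Var}(h_k^H)=\tfrac14E[w^2]>0,\qquad
\operatorname{Var}(h_k^{HT})=\tfrac14E[w^2]+\tfrac14E[r_k^2]. \tag{12}
$$
It remains to find a positive law of $(T,X)$, factorizing according to $G$, for which $r_k$ is not identically zero.

The inclusions $A_{2i-1}\subseteq A_{2i}$ always hold. As $G$ is not nested, there are therefore an index $i\in\{1,\dots,m\}$ and a node $a\in A_{2i-2}\setminus A_{2i-1}$. Put $c=c_{i-1}$, with $c_0=0$, and $d=c_i$. All nodes in $A_0,\dots,A_{2i-1}$ precede $d$. In particular $a\ne d$, so $a\notin A_{2i}$. Thus each of the sets $A_0,\dots,A_{2i}$ omits $a$ or $d$.

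Take all variables in $\{0,1\}$. Let $C=\{0,a,c\}$, with repeated elements counted once, and define
$$
u=\prod_{l\in C}(-1)^{x_l},\qquad v=(-1)^{x_0+x_d},\qquad
p(x_0,x)=2^{-(L+1)}\Big(1+\frac u3\Big)\Big(1+\frac v3\Big).
$$
This is a positive law that factorizes according to $G$. Indeed, $c\in C\subseteq\{c\}\cup pa(c)$ and $0\in pa(d)$, so we may assign the conditional probabilities $(1+u/3)/2$ to node $c$, $(1+v/3)/2$ to node $d$, and $1/2$ to every other node. Hence A1–A4 hold. Changing $x_0$ reverses the signs of both $u$ and $v$, so on $\{T=k\}$
$$
w=1+\frac{(1-u/3)(1-v/3)}{(1+u/3)(1+v/3)}=1+2^{-u-v}.
$$
For $s>i$, the node $c_s$ lies outside $C\cup\{d\}$. The variable $X_{c_s}$ is then independent of all the others, and $w_{A_{2s}}=w_{A_{2s-1}}$. Therefore
$$
r_k=w-\sum_{j=0}^{2i}(-1)^jw_{A_j}.
$$

Fix $T=k$ and all covariates except $X_a$ and $X_d$. Changing $x_a$ reverses $u$ only, and changing $x_d$ reverses $v$ only. Sum $uv\,r_k$ over the four values of $(x_a,x_d)$. Each $w_{A_j}$ with $j\le2i$ contributes zero, because it does not depend on one of the two variables. The sum is thus
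$$
\sum_{u,v=\pm1}uv\,(1+2^{-u-v})=\Big(\frac12-2\Big)^2=\frac94\ne0.
$$
Hence $E[r_k^2]>0$ for $k=0,1$, and (12) gives the stated inequalities. The last assertion follows from statements 3 and 4 of Proposition 2. ∎
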